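\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Sin}{\Sigma_{\mathrm{in}}}
\newcommand{\Sout}{\Sigma_{\mathrm{out}}}

\title{AG codes have list-decoding pen pals:\\
\Large Approaching the generalized Singleton bound over polynomial alphabets
takes $\Theta(n)$ bits of feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraic-geometry (AG) codes come within $\eps$ of the Singleton bound over
alphabets of size $O(1/\eps^2)$. Alrabiah, Guruswami, and Li showed that list
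decoding has no such codes: for fixed $L\ge2$ and $R\in(0,1)$, correcting a
fraction $\frac{L}{L+1}(1-R-\eps)$ of errors at rate $R$ with list size $L$
forces an alphabet size $q$ exponential in $1/\eps$. We show that this
obstruction is a communication cost of $\Theta_{L,R}(n)$ bits, and that thereceiver can pay it in place of the sender. All results assume that the block
length $n$ is sufficiently large.

If the receiver may return $h(R)n+O_\eps(\log n)$ bits over a noiseless
feedback link, where $h$ is the binary entropy, then (non-explicit) codes with
$q=(2/\eps)^{O(L)}$ reach this radius. Conversely, any code that reaches it
with $b$ bits of feedback satisfies
$\eps\log q+b/n\ge R(1-R)\frac{\log L}{20L}$. For average-radius list decoding
the right side improves to $(1-\frac1L)h(R)-o(1)$ as $\eps\to0$, which our
codes match up to the factor $1-\frac1L$. With unlimited feedback we find the
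exact list-of-$L$ capacity for every $q\ge2L+1$, and deduce that the optimal
alphabet size is $\Theta_{L,R}((\eps\log(1/\eps))^{-L})$. For codes without
feedback and small $\eps$, our lower bounds give
$\log q=\Omega_R(\log(1/\eps)/\sqrt{\eps})$ for every $L\ge2$, with no
assumption on the code.
\end{abstract}

\section{Introduction}

A decoder that may output $L$ candidates can correct at most a fraction
$\frac{L}{L+1}(1-R)$ of worst-case errors at rate $R$. This is the
\emph{generalized Singleton bound}~\cite{ST20}. Throughout the paper we write
\[
  p_\eps:=\frac{L}{L+1}(1-R-\eps),\qquad 0<\eps<1-R,
\]
and ask how large an alphabet a rate $R$ code needs in order to correct a
fraction $p_\eps$ of errors with list size $L$. When $L=1$, AG codes need only
$O(1/\eps^2)$ symbols~\cite{TVZ82}. Building on~\cite{BDG22}, Alrabiah,
Guruswami, and Li proved that every larger list size behaves very differently.

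\begin{theorem}[\cite{AGL24}]\label{thm:agl}
For every $L\ge2$ and $R\in(0,1)$ there is $\alpha_{L,R}>0$ such that every
sufficiently long $(p_\eps,L)$-list-decodable code of rate $R$ and alphabet
size $q$ has $\eps\log q\ge\alpha_{L,R}$.
\end{theorem}

A gap of $\eps$ amounts to $\eps n$ surplus symbols, or $\eps n\log q$ surplus
bits. So Theorem~\ref{thm:agl} says that the sender must spend $\Omega(n)$
surplus bits, however large the alphabet is. Our main result is that these
bits can travel in the opposite direction, and that the alphabet then becomes
polynomial again. In a \emph{feedback code}~\cite{Ber64}, the receiver can send
noiseless messages to the sender during the transmission. The code is still
deterministic, and it must still handle every message and every error pattern
(see Section~\ref{sec:prelims}).

\begin{theorem}\label{thm:main}
Let $L\ge2$, $R\in(0,1)$, $\eps\in(0,1-R)$, and $f\in[0,h(R)]$. There is an
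alphabet size $q$ with
\[
  \log q\le\frac{h(R)-f}{\eps}+O\bigl(L\log(2/\eps)\bigr)
\]
such that, for all sufficiently large $n$, some $q$-ary feedback code of length
$n$ and rate at least $R$ is $(p_\eps,L)$-average-radius-list-decodable and
uses $fn+O_\eps(\log n)$ bits of feedback, sent in $O(1/\eps^2)$ rounds. In
particular, $f=h(R)$ gives $q=(2/\eps)^{O(L)}$.
\end{theorem}

Since $h(R)\le1$, one returned bit per symbol is asymptotically enough, whereas
echoing the received word would take $\log q$ bits per symbol. Our second
result shows that linearly many bits are also necessary, no matter how many
rounds are allowed.

\begin{theorem}\label{thm:lower}
Let $L\ge2$, $R\in(0,1)$, $\eps\in(0,1-R)$, and $n\ge n_0(L,R,\eps)$. Consider
a $q$-ary code of length $n$ and rate at least $R$ that uses $b$ bits of
feedback.
\begin{enumerate}
\item[(a)] If it is $(p_\eps,L)$-list-decodable, then
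$\displaystyle\eps\log q+\frac bn\ge R(1-R)\,\frac{\log L}{20L}$.
\item[(b)] If it is $(p_\eps,L)$-average-radius-list-decodable, then
$\displaystyle\eps\log q+\frac bn\ge\Bigl(1-\frac1L\Bigr)h(R)-o(1)$, where
$o(1)$ tends to $0$ as $\eps\to0$ with $L$ and $R$ fixed.
\end{enumerate}
\end{theorem}

Thus the alphabet must be exponential with $o(n)$ bits of feedback, and can be
polynomial with $O(n)$ bits. For average-radius decoding, the least feedback
rate that permits polynomial alphabets lies between $(1-\frac1L)h(R)$ and
$h(R)$. In contrast, $O(\log n)$ bits already give the full benefit of feedback
for the fraction of errors that a binary code can uniquely
correct~\cite{GGZ23}.

How much more can unlimited feedback do? We answer this exactly. Put
$\tau:=\frac{L}{L+1}$. For $q\ge2L+1$, let $z_*$ be the unique solution in
$(0,1)$ of $z^{\tau}=\frac{1+(q-1)z}{q}$, and let
$p_*:=\frac{(q-1)z_*}{1+(q-1)z_*}$.

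\begin{theorem}\label{thm:capacity}
Let $L\ge2$, $q\ge2L+1$, and $0<p<\tau$. The capacity of $q$-ary
$(p,L)$-list-decodable codes with unlimited feedback is
\[
  \begin{cases}
    1-h_q(p) & \text{if } p\le p_*,\\
    (\tau-p)\log_q(1/z_*) & \text{if } p\ge p_*,
  \end{cases}
\]
and the same is true for average-radius decoding. Consequently, for fixed $L$
and $R\in(0,1)$ and as $\eps\to0$, the least alphabet size that admits
$(p_\eps,L)$-list-decodable feedback codes of rate $R$ for all large $n$ is
\[
  \left(\frac{(1+o(1))\,R}{L\,\eps\ln(1/\eps)}\right)^{L}.
\]
\end{theorem}

The exponent $O(L)$ in Theorem~\ref{thm:main} is therefore optimal up to a
constant factor.

\begin{remark}
The capacity $1-h_q(p)$ approaches $1-p$ only at speed $1/\log q$, with or
without feedback. This does not conflict with our theorems. For fixed $L$, the
generalized Singleton bound lies below $1-p$ by the constant $p/L$, and our
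codes use this margin to absorb the entropy of the error locations.
\end{remark}

The lower bounds also apply to ordinary codes. For general codes, the constant
$\alpha_{L,R}$ of~\cite{AGL24} decays exponentially in $L$. Under a minimum
distance assumption, they obtain $\alpha_{L,R}=\Omega_R(1/L)$, and from it the
bound $\log q=\Omega_R(1/\sqrt\eps)$ for all $L$. Theorem~\ref{thm:lower}(a)
gives $\alpha_{L,R}=\Omega_R(\log L/L)$ with no assumption, and it leads to the
following.

\begin{corollary}\label{cor:ordinary}
For every $R\in(0,1)$ there are $c_R,\eps_R>0$ such that, for all
$\eps\le\eps_R$, all $L\ge2$, and all $n\ge n_0(L,R,\eps)$, every
$(p_\eps,L)$-list-decodable code of rate $R$ without feedback has
$\log q\ge c_R\log(1/\eps)/\sqrt\eps$.
\end{corollary}

This falls short of the $L$-independent bound $\Omega_R(1/\eps)$ asked for
in~\cite{AGL24}. We do not settle that question.

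Unique decoding with feedback goes back to Berlekamp~\cite{Ber64} and
Zigangirov~\cite{Zig76} for binary codes, and was studied for larger alphabets
by Ahlswede, Deppe, and Lebedev~\cite{ADL06}. The shape of the curve in
Theorem~\ref{thm:capacity}, a volume bound followed by a tangent line, is
Berlekamp's. Shayevitz~\cite{Sha09} introduced list decoding with feedback and
proved bounds for binary codes, and Gupta and Zhang~\cite{GZ24} studied the
largest radius of such codes. Joshi et al.~\cite{JMZBJ25} obtain optimal rates
with little feedback when the list is allowed to be large. They point out that
it was unclear how to extend Shayevitz's fixed-list-size techniques to
non-binary alphabets or to partial feedback.

\section{Preliminaries}\label{sec:prelims}

We write $\log$ for $\log_2$, and subscripts on $O(\cdot)$, $\Omega(\cdot)$,
and $\Theta(\cdot)$ list the parameters on which the hidden constant may
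depend. The $q$-ary entropy is
$h_q(x):=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$, and $h:=h_2$. We use the
standard estimate
$\binom{t}{w}(q-1)^w=q^{h_q(w/t)t-o(t)}$, and the bound
\begin{equation}\label{eq:binom}
  \binom{t}{w}\le(1+\delta)^t\,\delta^{-w}\qquad(\delta>0),
\end{equation}
which follows from the binomial theorem.

A \emph{feedback code} of length $n$ has a message set $\cM$ and an alphabet
$\Sigma$ of size $q\ge2$. Its \emph{rate} is $(\log_q|\cM|)/n$. Before position
$t$, the receiver sends a possibly empty string $\phi_t$, computed from the
received symbols $y_1,\dots,y_{t-1}$. The sender then transmits a symbol
computed from the message and $\phi_1,\dots,\phi_t$. The code \emph{uses $b$
bits of feedback} if the transcript $\phi(y):=(\phi_1,\dots,\phi_n)$ takes at
most $2^b$ values as $y$ ranges over $\Sigma^n$. Ordinary codes are the case
$b=0$.

Let $c(m,y)\in\Sigma^n$ be the word transmitted for message $m$ when $y$ is
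received. It depends on $y$ only through $\phi(y)$, and its $t$-th symbol
depends only on $m$ and $y_1,\dots,y_{t-1}$. Message $m$ has an
\emph{agreement} at position $t$ if $c(m,y)_t=y_t$, and an \emph{error}
otherwise. When we build $y$ from left to right, we say that $y$ \emph{follows}
$m$ at position $t$ if we set $y_t$ to the symbol that $m$ transmits there.

The code is \emph{$(p,L)$-list-decodable} if, for every $y$, at most $L$
messages have at most $pn$ errors. It is
\emph{$(p,L)$-average-radius-list-decodable} if, for every $y$, any $L+1$
distinct messages have more than $pn$ errors on average. The second property
implies the first. For $p=p_\eps$, it says that any $L+1$ distinct messages
have fewer than
\begin{equation}\label{eq:budget}
  (L+1)(1-p_\eps)n=n+L(R+\eps)n
\end{equation}
agreements in total. The \emph{capacity} is the supremum of the rates that are
attained for all large $n$.

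\section{Technical overview}\label{sec:overview}

We first explain how our arguments relate to~\cite{AGL24}. Warmup~1 gives the
bounds that hold with any amount of feedback, and Warmup~2 proves
Theorem~\ref{thm:lower}(b). Warmup~3 describes the construction informally.
The remaining proofs are in Sections~\ref{sec:lower}, \ref{sec:construction},
and~\ref{sec:capacity}.

\subsection{Comparison to \cite{AGL24}}

The proof of Theorem~\ref{thm:agl} finds a codeword with exponentially many
\emph{neighbors}, that is, codewords that agree with it on about $Rn$
positions. By pigeonhole, $L$ of the neighbors agree with each other on
$\Omega(n/\log q)$ further positions, and this is enough to break list
decoding. Our lower bounds use the same configuration. We add three things.

\begin{enumerate}
\item \textbf{Allowing feedback.} We build the received word from left to
right. While it follows a single message, we can fix the feedback at the cost
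of a factor $2^b$ in the number of messages. The later steps work whatever the
receiver says.

\item \textbf{Avoiding minimum distance.} The exponential loss in $L$
in~\cite{AGL24} comes from a distance bound that is used to keep the neighbors
distinct. We need no such bound. If $L$ neighbors are unusually close, they
already form a bad list. If not, we can discard the close ones.

\item \textbf{Showing that neighbors are the whole obstruction.} A codeword has
about $\binom{n}{Rn}\approx2^{h(R)n}$ neighbors. We show that a hash of this
many bits removes them, and that $O(\log n)$ further bits deal with all other
configurations.
\end{enumerate}

\subsection{Warmup 1: Bounds for any amount of feedback}

The following is the list version of Berlekamp's tangent
argument~\cite{Ber64}; see also~\cite{ADL06,Sha09}.

\begin{lemma}\label{lem:volume}
Fix $q$, $L$, and $0<x\le p<\tau$. Every $(p,L)$-list-decodable feedback code
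has rate at most $\frac{\tau-p}{\tau-x}\,(1-h_q(x))+o(1)$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Let $t:=\lceil\frac{\tau-p}{\tau-x}\,n\rceil$ and $w:=\lfloor xt\rfloor-1$.
Suppose that some prefix $y_1,\dots,y_t$ leaves $L+1$ messages with $w$ errors
each. Let $y$ follow each of them for $\lfloor(n-t)/(L+1)\rfloor$ of the
remaining positions. Each then has at most
$w+\lceil\tau(n-t)\rceil\le xt+\tau(n-t)\le pn$ errors, which is impossible.

Now choose the prefix uniformly at random. A fixed message has an error at each
position with probability $1-1/q$, independently of the past. Taking
expectations gives $|\cM|\binom tw(q-1)^wq^{-t}\le L$, and the lemma follows.
\end{proof}

\begin{proposition}\label{pr:poly}
Let $L\ge2$, $R\in(0,1)$, $\eps\le(1-R)/2$, and $n\ge n_0(L,R,\eps)$. Every
$(p_\eps,L)$-list-decodable feedback code of rate at least $R$ satisfies
$q^{1/L}\log q\ge R(1-R)/(5\eps)$.
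\end{proposition}
\begin{proof}
Only finitely many $q$ violate the inequality, so we may fix $q$ and let
$n\to\infty$. Take $x:=\frac{1-R}{4}q^{-1/L}\le p_\eps$. Then
\[
  h_q(x)\ge x\log_q\frac{q}{2x}\ge x\log_q\bigl(2q^{1+1/L}\bigr)
  =\frac x\tau+\frac{x}{\log q}.
\]
As $\tau-p_\eps=\tau(R+\eps)$, Lemma~\ref{lem:volume} gives
\[
  R\le(R+\eps)\,\frac{1-h_q(x)}{1-x/\tau}+o(1)
  \le(R+\eps)\Bigl(1-\frac{x}{\log q}\Bigr)+o(1).
\]
Hence $\eps\ge Rx/\log q-o(1)$, which implies the claim.
\end{proof}

\subsection{Warmup 2: Average-radius decoding with little feedback}

The next lemma contains the pigeonhole argument for both parts of
Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:star}
Consider a code that uses $b$ bits of feedback. Let $\kappa,v,i,t$ be
nonnegative integers with $\kappa+v\le t\le n-i$ and
\[
  |\cM|\,2^{-b}\ge2Lq^{\kappa},\qquad
  \binom t\kappa\ge2Lq^{i}\binom{\kappa+v}{\kappa}.
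\]
Then there are distinct messages $m_0,\dots,m_L$ such that, after $y$ follows
$m_0$ on the first $t$ positions, one of the following holds.
\begin{enumerate}
\item[(i)] Each of $m_1,\dots,m_L$ has at least $\kappa+v$ agreements.
\item[(ii)] The prefix can be extended by $i$ symbols so that each of
$m_1,\dots,m_L$ has at least $\kappa+i$ agreements.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w(m)\in\Sigma^n$ be the word that follows $m$ everywhere. Some set $\cM'$
of at least $2Lq^\kappa$ messages shares a single transcript $\phi(w(m))$. For
$m,m'\in\cM'$ we then have $c(m',w(m))=w(m')$.

For a set $A\subseteq\{1,\dots,t\}$ of size $\kappa$, call $m\in\cM'$
\emph{crowded on $A$} if at least $L$ other messages $m'\in\cM'$ have
$w(m')|_A=w(m)|_A$. At most $Lq^\kappa\le|\cM'|/2$ messages are not crowded on
$A$. So some $m_0$ is crowded on at least half of the sets $A$. Let $y$ follow
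$m_0$ on the first $t$ positions.

Suppose that fewer than $L$ other messages have $\kappa+v$ or more agreements,
since otherwise (i) holds. Then every set on which $m_0$ is crowded lies in the
agreement set of a message with fewer than $\kappa+v$ agreements. One such
message accounts for at most $\binom{\kappa+v}{\kappa}$ sets. Therefore at
least $\frac12\binom t\kappa/\binom{\kappa+v}{\kappa}\ge Lq^i$ messages other
than $m_0$ have at least $\kappa$ agreements. At each of the next $i$
positions, choose the symbol sent by the largest number of these messages, and
keep only those that sent it. At least $L$ survive, and (ii) holds.
\end{proof}

In both applications we take
\begin{equation}\label{eq:kappa}
  \kappa:=\left\lfloor Rn-\frac{b+\log(2L)}{\log q}\right\rfloor,
  \qquad \eta:=\eps+\frac{b}{n\log q}.
\end{equation}
This gives $|\cM|2^{-b}\ge2Lq^\kappa$ and $(R+\eps)n-\kappa=\eta n+O_L(1)$. The
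quantity bounded in Theorem~\ref{thm:lower} is $\eta\log q$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We may assume $\eta\log q\le1$, so that $q\le2^{1/\eps}$. By
Proposition~\ref{pr:poly}, $q\to\infty$ as $\eps\to0$, and so $\eta=o(1)$. Let
\[
  \Delta:=(R+\eps)n-\kappa,\qquad v:=\lceil\Delta\rceil,\qquad
  i:=\left\lceil\frac{L\Delta}{L-1}\right\rceil,\qquad t:=n-i .
\]
For small $\eps$ we have $0\le\kappa\le\kappa+v\le t$. In case (i) of
Lemma~\ref{lem:star}, let $y$ follow $m_0$ to the end. The $L+1$ messages then
have at least $n+L(\kappa+v)$ agreements in total. In case (ii) they have at
least $n-i+L(\kappa+i)$. Both numbers are at least $n+L(R+\eps)n$, which
contradicts~\eqref{eq:budget}. So the last hypothesis of the lemma fails:
\[
  \binom{n-i}{\kappa}<2Lq^i\binom{\kappa+v}{\kappa}.
\]
Here $\kappa=(R-o(1))n$ and $v,i=o(1)\cdot n$. Taking logarithms and dividing
by $n$ gives $h(R)-o(1)\le\frac{L}{L-1}\,\eta\log q$.
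\end{proof}

\subsection{Warmup 3: How feedback removes the neighbors}

This subsection is informal. Suppose the sender begins by transmitting the
$k\approx Rn$ message symbols uncoded. We then want any $L+1$ messages to have
at most $k$ agreements each, apart from a \emph{shared} supply of $n-k$ more.
Three ideas bring us close to this.

\emph{Separate the leaders.} With a random code, only a constant number of
messages can get ahead of $k$ agreements by more than $O(n/\log q)$. The
receiver knows which they are. With $O(\log n)$ bits it can select a
continuation in which they almost never collide, so that from then on they draw
on the shared supply. Short feedback has been used to separate a short list
in~\cite{GGZ23,RJLP23}. What remains is the head start of $O(n/\log q)$ that
each leader collects before it is noticed.

\emph{Shut out the neighbors.} The receiver returns a hash of the first $k$
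received symbols. Messages that match it transmit from one part of the
alphabet, the \emph{inner} part, and the others from the \emph{outer} part. A
hash of $h(R)n$ bits leaves an inner message with almost no inner neighbors. So
there is no head start while the received word stays in the inner part. Each
outer symbol received is lost from the shared supply, and this loss pays for
admitting messages at a slightly larger distance to the inner class.

\emph{Hash only a small part of each symbol.} The sender must estimate its
distance from the received prefix, so the hash is a syndrome, as in document
exchange~\cite{Orl93}. But a ball of radius $\omega$ has about $q^\omega$
syndromes. Admitting them all could give each leader a head start of $\omega$,
while only $\omega$ positions have been lost in total. We therefore take the
syndrome of a short piece of each symbol. This cuts the head start to
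$\omega/L$, which the lost positions do pay for. Neighbors whose errors all
avoid the hashed pieces are too rare to matter.

\section{The full lower bound: (ordinary) list decoding}\label{sec:lower}

For ordinary list decoding, the received word should stop following $m_0$ as
soon as $m_0$ has enough agreements. As in~\cite{AGL24}, the remaining
positions are divided among the other $L$ messages.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Define $\kappa$ and $\eta$ by~\eqref{eq:kappa}, and suppose that
\begin{equation}\label{eq:false}
  \eta\log q<R(1-R)\,\frac{\log L}{20L}.
\end{equation}
Then $q\le2^{1/\eps}$ and
$\eps\le\eta\le\min\bigl\{\frac{R(1-R)}{35},\frac{1}{40\sqrt L}\bigr\}$. In
particular $\kappa\ge Rn/2$. Below, $O(1)$ may depend on $L$, $R$, and $\eps$.
Let
\[
  t:=\lceil(1-p_\eps)n\rceil,\qquad \Delta:=t-\kappa-\frac{n-t}{L},\qquad
  v:=\lceil\Delta\rceil,\qquad i:=\left\lceil\frac{L\Delta}{L-1}\right\rceil .
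\]
By~\eqref{eq:budget}, $\Delta=\eta n+O(1)$. Hence $0\le i\le2\eta n+O(1)\le n-t$,
and
\[
  t-\kappa-v=\left\lfloor\frac{n-t}{L}\right\rfloor\ge\frac{(1-R)n}{2L},
  \qquad
  t-\kappa\le\frac{n}{L+1}+\eta n+O(1)\le\frac{n}{\sqrt L}.
\]
Bernoulli's inequality gives
$\frac{t}{t-\kappa}\ge1+\frac R2\sqrt L\ge(1+\sqrt L)^{R/2}\ge L^{R/4}$, so
\[
  \frac{\binom t\kappa}{\binom{\kappa+v}{\kappa}}
  =\prod_{x=\kappa+v+1}^{t}\frac{x}{x-\kappa}
  \ge\Bigl(\frac{t}{t-\kappa}\Bigr)^{t-\kappa-v}
  \ge L^{R(1-R)n/(8L)}.
\]
On the other hand, \eqref{eq:false} gives $2Lq^i\le L^{R(1-R)n/(10L)+O(1)}$.
Thus Lemma~\ref{lem:star} applies.

The message $m_0$ has $t$ agreements. Let $y$ follow each of $m_1,\dots,m_L$ on
an equal share of the positions that remain. In cases (i) and (ii),
respectively, each of them ends with at least
\[
  \kappa+v+\left\lfloor\frac{n-t}{L}\right\rfloor\ge t
  \qquad\text{or}\qquad
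  \kappa+i+\left\lfloor\frac{n-t-i}{L}\right\rfloor\ge t
\]
agreements, by the choice of $v$ and $i$. So $L+1$ messages have at most
$p_\eps n$ errors, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ordinary}]
Let $\eps\le1/16$. If $L\le\eps^{-1/2}$, then
$\frac{\log L}{L}\ge\frac12\sqrt\eps\log(1/\eps)$, and we apply
Theorem~\ref{thm:lower}(a) with $b=0$. If $L>\eps^{-1/2}$, we may assume
$\log q\le\eps^{-3/4}$. Proposition~\ref{pr:poly} then gives
$q^{1/L}\ge\frac15R(1-R)\,\eps^{-1/4}$, so $\log q\ge\frac15L\log(1/\eps)$ once
$\eps$ is small in terms of $R$.
\end{proof}

\section{The full construction}\label{sec:construction}

We now prove Theorem~\ref{thm:main}.

\subsection{Ingredients}

Let $\delta:=1/\lceil50/\eps^2\rceil$, and let $Q$ be the least power of two
with $Q\ge\delta^{-2}$. Let $q=Q^D$ be the least power of $Q$ with
$q\ge Q^{3L}\,2^{(h(R)-f)/\eps}$. This $q$ obeys the bound in the theorem. Put
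\[
  k:=\lceil Rn\rceil,\quad s:=\left\lceil\frac{fn}{\log Q}\right\rceil,\quad
  \ell:=\lceil\delta n\rceil,\quad
  K:=\left\lceil\frac{4\log q}{\delta}\right\rceil,\quad
  \theta(\omega):=\frac\omega L+(\eps-4\delta)n .
\]
Divide the last $n-k$ positions into $T\le1/\delta$ consecutive \emph{blocks}
of length at most $\ell$. The parameters satisfy
\begin{align}
  (\delta q)^{1/L}&\ge Q^2/\delta,\label{eq:c1}\\
  (\eps-4\delta)\log(\delta q)&\ge h(R)-f+6\delta,\label{eq:c2}\\
  q&\ge2(TK)^2/\delta.\label{eq:c3}
\end{align}
Indeed, \eqref{eq:c1} holds because $1/\delta\le\sqrt Q$. For~\eqref{eq:c2},
use $\log(\delta q)\ge(h(R)-f)/\eps+1$ and $\eps\ge4\delta/\eps+10\delta$.
For~\eqref{eq:c3}, use $TK\le5\delta^{-2}\log q$ and $q\ge\delta^{-12}$. The
latter gives both $\sqrt q\ge50\delta^{-5}$ and $\sqrt q\ge\log^2q$.

The alphabet is $\Sigma:=\F_Q^D$, and the message set is $\cM:=\Sigma^k$. Let
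$\pi\colon\Sigma\to\F_Q$ be the first coordinate, applied symbol by symbol to
words. The \emph{outer} symbols are $\Sout:=\pi^{-1}(0)$, and the \emph{inner}
symbols are $\Sin:=\Sigma\setminus\Sout$.

The first ingredient is the hash. Given $H\in\F_Q^{s\times k}$ and
$e\in\Sigma^k$, let $\|e\|_H$ be the least Hamming weight of a vector
$a\in\F_Q^k$ with $Ha=H\pi(e)$. This number is determined by $H\pi(e)$, and it
is at most the Hamming weight of $e$.

\begin{lemma}\label{lem:hash}
There is a matrix $H$ such that, for all integers $0\le j,\omega\le n$, the
number $N(j,\omega)$ of words $e\in\Sigma^k$ of weight $j$ with
$\|e\|_H\le\omega$ satisfies
\[
  N(j,\omega)\le2(n+1)^2\,(1+\delta)^n\,(Q/\delta)^{\omega}\,
  \binom kjq^j\,\bigl(Q^{-j}+Q^{-s}\bigr).
\]
\end{lemma}

The proof is a first moment calculation, given in Appendix~\ref{app:hash}. Fix
such an $H$.

The second ingredient is a family of random tables. For each position $t>k$,
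each \emph{seed} $\sigma\in\{1,\dots,n^2\}$, and each message $m$, choose
$X^{\mathrm{in}}_{t,\sigma}(m)\in\Sin$ and
$X^{\mathrm{out}}_{t,\sigma}(m)\in\Sout$ uniformly and independently. A seed
$\sigma$ \emph{separates} a set $S\subseteq\cM$ on a block if
$X^{\mathrm{in}}_{t,\sigma}$ is injective on $S$ for all but at most
$\delta\ell$ positions $t$ of the block. The next lemma uses the sampling
argument of~\cite{New91}, and is proved in Appendix~\ref{app:seeds}.

\begin{lemma}\label{lem:seeds}
With probability $1-o(1)$, for every block and every set $S$ of at most $TK$
messages, some seed separates $S$ on that block.
\end{lemma}

We can now describe the code. Let $\bar y:=(y_1,\dots,y_k)$.
\begin{enumerate}
\item The sender transmits $m$ on the first $k$ positions.
\item The receiver returns $H\pi(\bar y)$. The sender computes
$\rho(m):=\|m-\bar y\|_H$.
\item Before block $i$, the receiver returns a seed $\sigma_i$, together with
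the number $\omega_i$ of outer symbols received in blocks $1,\dots,i-1$.
\item If $\rho(m)\le\omega_i$, then $m$ is \emph{inner} in block $i$, and the
sender transmits $X^{\mathrm{in}}_{t,\sigma_i}(m)$ at each position $t$ of the
block. Otherwise $m$ is \emph{outer}, and the sender transmits
$X^{\mathrm{out}}_{t,\sigma_i}(m)$.
\end{enumerate}
The rule for choosing the seeds is given in Section~\ref{ssec:proof}. The code
has rate at least $R$, and it uses $fn+O_\eps(\log n)$ bits of feedback in
$T=O(1/\eps^2)$ rounds.

For $1\le i\le T+1$, the \emph{lead} $u_i(m)$ is the number of agreements of
$m$ before block $i$, minus $k$. Thus $u_{T+1}(m)$ is the final lead. Let
$d(m)$ be the Hamming distance from $m$ to $\bar y$, so that $u_1(m)=-d(m)$ and
$\rho(m)\le d(m)$. Since $\omega_i$ is nondecreasing, a message that becomes
inner stays inner. A message that is outer in block $i$ has at most $\omega_i$
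agreements in the earlier blocks, and $\omega_i<\rho(m)\le d(m)$. Hence
\begin{equation}\label{eq:outer}
  u_i(m)\ge0\quad\Longrightarrow\quad m\text{ is inner in blocks }i,\dots,T .
\end{equation}
The main lemma says that few messages can have a large lead.

\begin{lemma}\label{lem:leaders}
With probability $1-o(1)$, the following holds for every $y\in\Sigma^n$, every
sequence of seeds, and every $i\le T$. Fewer than $K$ messages satisfy
$u_i(m)\ge\theta(\omega_i)$.
\end{lemma}
\begin{proof}
Fix $y$, the seeds, and $i$. This determines which messages are inner in each
block, so the transmitted symbols are independent across messages and
positions. Let $\omega:=\omega_i$ and $u:=\lceil\theta(\omega)\rceil$. Let
$\mu$ be the expected number of messages with $u_i(m)\ge u$.

By~\eqref{eq:outer}, only messages with $\rho(m)\le\omega$ contribute. There
are $N(j,\omega)$ of these with $d(m)=j$, and each needs $j+u$ agreements in
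blocks $1,\dots,i-1$. The probability of an agreement is at most $Q/q$ at each
of the $\omega$ positions where $y$ is outer. At every other position it is at
most $1/|\Sin|\le(1+\delta)/q$. Therefore
\begin{equation}\label{eq:mu}
  \mu\le Q^\omega(1+\delta)^n\sum_jN(j,\omega)\binom{n-k}{j+u}q^{-j-u}.
\end{equation}
Lemma~\ref{lem:hash} splits this into two sums. The first counts errors that
the hashed pieces miss. By~\eqref{eq:binom} and $Q\ge\delta^{-2}$,
\[
  \sum_j\binom kj\binom{n-k}{j+u}Q^{-j}
  \le(1+\delta)^{n-k}\delta^{-u}\Bigl(1+\frac1{\delta Q}\Bigr)^k
  \le(1+\delta)^n\delta^{-u}.
\]
The second counts hash collisions. By Vandermonde's identity,
\eqref{eq:binom}, and $\binom nk\le R^{-1}2^{h(R)n}$,
\[
  Q^{-s}\sum_j\binom kj\binom{n-k}{j+u}
  =Q^{-s}\binom{n}{k+u}
  \le2^{-fn}\binom nk\binom nu
  \le R^{-1}2^{(h(R)-f)n}(1+\delta)^n\delta^{-u}.
\]
We substitute into~\eqref{eq:mu}, and use $f\le h(R)$ and
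$(1+\delta)^3\le2^{5\delta}$, to get
\[
  \mu\le O_R(n^2)\cdot2^{(h(R)-f+5\delta)n}\,(Q^2/\delta)^{\omega}\,
  (\delta q)^{-u}.
\]
Now $u\ge\omega/L+(\eps-4\delta)n$, so \eqref{eq:c1} and \eqref{eq:c2} give
$\mu\le O_R(n^2)\,2^{-\delta n}\le2^{-\delta n/2}$.

By independence, the probability that $K$ distinct messages have a lead of at
least $u$ is at most $\mu^K\le q^{-2n}$. There are only $q^n\cdot n^{2T}\cdot T$
choices of $y$, the seeds, and $i$, so a union bound finishes the proof.
\end{proof}

\subsection{Proof}\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix tables that satisfy Lemmas~\ref{lem:seeds} and~\ref{lem:leaders}. Call $m$
a \emph{leader in block $i$} if $u_{i'}(m)\ge\theta(\omega_{i'})$ for some
$i'\le i$. The receiver can determine these messages before block $i$, and
there are at most $TK$ of them. It takes $\sigma_i$ to be the first seed that
separates them on block $i$.

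Fix a received word $y$ and distinct messages $m_0,\dots,m_L$. Let $\omega$ be
the number of outer symbols received in all the blocks, so that $n-k-\omega$
inner symbols are received there. Let $i_\nu$ be the first block in which
$m_\nu$ is a leader, with $i_\nu:=T+1$ if there is none. We have $i_\nu\ge2$,
because $u_1\le0$. Order the messages so that $i_0$ is smallest. We bound the
sum of the final leads in three parts.

\begin{enumerate}
\item \emph{The head starts of $m_1,\dots,m_L$.} Since $m_\nu$ is not a leader
in block $i_\nu-1$, we have $u_{i_\nu}(m_\nu)\le\theta(\omega)+\ell$.

\item \emph{The head start of $m_0$.} Within the blocks, $m_0$ can agree with
an outer symbol only while it is outer. If $i$ is the last block in which it is
outer, there are at most $\omega_i+\ell\le d(m_0)+\ell$ such agreements. So
$u_{i_0}(m_0)$ is at most $\ell$ plus the number of inner symbols received in
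blocks $1,\dots,i_0-1$.

\item \emph{Agreements gained as a leader.} These occur in blocks
$i_0,\dots,T$. By~\eqref{eq:outer}, they occur only where an inner symbol is
received. Each such position agrees with at most one leader, with at most
$T\delta\ell\le\ell$ exceptions in all. So the $L+1$ messages together gain at
most $L\ell$ plus the number of inner symbols received in blocks
$i_0,\dots,T$.
\end{enumerate}
When we add the three parts, the terms in $\omega$ cancel:
\[
  \sum_{\nu=0}^Lu_{T+1}(m_\nu)
  \le L\theta(\omega)+(n-k-\omega)+(2L+1)\ell
  \le n-k+L\bigl((\eps-4\delta)n+3\ell\bigr).
\]
The total number of agreements is therefore at most
$n+L\bigl(k+(\eps-4\delta)n+3\ell\bigr)$. For large $n$ this is less than
$n+L(R+\eps)n$, as \eqref{eq:budget} requires.
\end{proof}

\section{The exact capacity with unlimited feedback}\label{sec:capacity}

In this section $q\ge2L+1$. Write $g(z):=\frac{1+(q-1)z}{q}$. The function
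$g(z)-z^\tau$ is strictly convex and positive at $0$. It vanishes at $1$, where
its slope is $1-\frac1q-\tau>0$. So it has exactly one root $z_*$ in $(0,1)$,
and it is nonnegative on $(0,z_*]$. Its slope at $z_*$ is negative, which
rearranges to $p_*<\tau$. Thus, for $0<z\le z_*$,
\begin{equation}\label{eq:speed}
  r(z):=\log_zg(z)\le\tau\le1-\tfrac1q .
\end{equation}
A direct substitution also shows that
\begin{equation}\label{eq:tangent}
  1-h_q(x)=\bigl(r(z)-x\bigr)\log_q(1/z)
  \qquad\text{when } x=\frac{(q-1)z}{1+(q-1)z}.
\end{equation}

\subsection{Additional ingredients}

Give a message with $e$ errors the weight $z^e$. If the total weight could be
divided evenly among the $q$ symbols, it would shrink by a factor
$g(z)=z^{r(z)}$ at each position. We divide it by cutting an interval, as in
Horstein's scheme~\cite{Hor63}. The few messages that straddle a cut are
tracked individually. The next lemma shares the alphabet between these messages
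and the rest.

\begin{lemma}\label{lem:share}
Let $0<z\le z_*$ and $r:=r(z)$. Suppose that some items have positive masses,
each at most $\frac1{L+1}$, with total $1-\gamma<1$. Then we can assign the
items to symbols, with mass $\lambda_a$ on symbol $a$, and choose numbers
$\Delta_a\in[0,1]$, so that
\[
  (1-\gamma-\lambda_a)+\gamma\Delta_a\ge r\quad\text{for all }a\in\Sigma,
  \qquad\text{and}\qquad
  \sum_{a\in\Sigma}\frac{z^{\Delta_a}-z}{1-z}\ge1 .
\]
\end{lemma}
\begin{proof}
Take the items in decreasing order of mass, and give each to a least loaded
symbol~\cite{Gra69}. Suppose a symbol gets more than one item, and that its
last item has mass $x$. At least $q$ items came earlier, so $x\le\frac1{q+1}$.
The load of the symbol is then at most
$\frac{1-x}{q}+x\le\frac2{q+1}\le\frac1{L+1}$. Hence
$\lambda_a\le\frac1{L+1}\le1-r$ for every $a$, by~\eqref{eq:speed}.

Let $\Delta_a:=\max\{0,\,(r-1+\gamma+\lambda_a)/\gamma\}$. Then
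$\Delta_a\le1$, and the first condition holds. If some $\Delta_a$ is $0$, so
does the second. Otherwise the average of the $\Delta_a$ is
$\bigl(r-(1-\gamma)(1-\frac1q)\bigr)/\gamma$, which is at most $r$
by~\eqref{eq:speed}. By convexity, $\sum_az^{\Delta_a}\ge qz^r=1+(q-1)z$. This
is the second condition.
\end{proof}

The masses will come from the multiplicative weights rule~\cite{FS97}.

\begin{proposition}\label{pr:achieve}
Let $0<z\le z_*$. For every $M$ and $n$, there is a feedback code with $M$
messages in which, for every received word, any $L+1$ distinct messages have on
average at least
\[
  r(z)\,n-\frac{\log M}{\log(1/z)}-O\bigl(L\sqrt n\,\log(qn)\bigr)
\]
errors.
\end{proposition}
\begin{proof}
The receiver echoes every symbol, so both parties can run the following
procedure. Some messages are \emph{named}, and the rest form the \emph{crowd}.
There are $N:=(q-1)n+L+1$ real counters. Each counter is either \emph{free} or
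attached to one named message, and all free counters have a common value
$\beta$. Writing $e(m)$ for the number of errors of $m$ so far, we maintain two
invariants:
\begin{itemize}
\item the weight $W:=\sum_{m\in\text{crowd}}z^{e(m)}$ is at most $z^\beta$;
\item the counter of each named message $m$ is at most $e(m)+1$.
\end{itemize}
The first implies that $e(m)\ge\beta$ throughout the crowd. Initially nothing
is named, and $\beta=\beta_0:=\log_zM$.

For a set $J$ of $L+1$ counters, let $x_J$ be their average. Let
$\xi:=n^{-1/2}$ and $\Phi:=\sum_J\exp(-\xi x_J)$. Before each position,
consider a random set $J$ drawn with probability $\exp(-\xi x_J)/\Phi$. Give
each counter $i$ the mass $\Pr[i\in J]/(L+1)$. These masses are positive, are
at most $\frac1{L+1}$, and sum to $1$. Apply Lemma~\ref{lem:share} to the
attached counters, with $\gamma$ the mass of the free ones. Each named message
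transmits the symbol assigned to its counter.

Next, lay out the crowd as consecutive intervals of lengths $z^{e(m)}$ in
$[0,W]$. Cut $[0,W]$ into $q$ pieces, where piece $a$ has length at most
$W(z^{\Delta_a}-z)/(1-z)$. A message whose interval lies inside piece $a$
transmits $a$. At most $q-1$ messages straddle a cut, and these transmit a
fixed symbol.

When $a$ is received, add $1$ to each attached counter that was not assigned to
$a$, and add $\Delta_a$ to each free counter. Then name the straddling messages
and attach a free counter to each. At least $L+1$ counters always remain free.
The new weight of the crowd is at most
$zW+(z^{\Delta_a}-z)W=z^{\Delta_a}W$, so the first invariant holds. The second
holds for a newly named message because $\Delta_a\le1$. It holds for the other
named messages because their counters and errors grow together.

At each position, $x_J$ grows by some $d_J\in[0,1]$, and
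$\mathbb{E}[d_J]=(1-\gamma-\lambda_a)+\gamma\Delta_a\ge r(z)$. So $\Phi$ is
multiplied by $\mathbb{E}[\exp(-\xi d_J)]\le\exp(-\xi r(z)+\xi^2)$. Initially
$\Phi\le N^{L+1}\exp(-\xi\beta_0)$. Hence at the end every $J$ satisfies
\[
  x_J\ge\beta_0+r(z)\,n-\sqrt n\,\bigl(1+(L+1)\ln N\bigr).
\]
Given $L+1$ messages, let $J$ consist of the counters of the named ones and a
distinct free counter for each of the others. By the invariants, their average
number of errors is at least $x_J-1$.
\end{proof}

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
By Proposition~\ref{pr:achieve}, every rate below $(r(z)-p)\log_q(1/z)$ is
achievable when $z\le z_*$, even for average-radius decoding. If $p\le p_*$,
take $z=\frac{p}{(q-1)(1-p)}$ and use~\eqref{eq:tangent}. If $p\ge p_*$, take
$z=z_*$, for which $r(z_*)=\tau$. For the converse, apply
Lemma~\ref{lem:volume} with $x=\min\{p,p_*\}$, and note that
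$1-h_q(p_*)=(\tau-p_*)\log_q(1/z_*)$ by~\eqref{eq:tangent}.

It remains to find the least alphabet size. By Proposition~\ref{pr:poly}, it
tends to infinity as $\eps\to0$. For large $q$, the function $g(z)-z^\tau$ is
negative at $z=2q^{-1-1/L}$, so $(q-1)z_*=o(1)$. The equation defining $z_*$
then gives $(q-1)z_*=(1+o(1))q^{-1/L}$. In particular $p_*<p_\eps$, and the
capacity at $p_\eps$ is
\[
  (R+\eps)\,\tau\log_q(1/z_*)
  =(R+\eps)\Bigl(1-\log_q\bigl(1+(q-1)z_*\bigr)\Bigr)
  =(R+\eps)\Bigl(1-\frac{1+o(1)}{q^{1/L}\ln q}\Bigr).
\]
This reaches $R$ when $q^{1/L}\ln q=(1+o(1))R/\eps$. Solving for $q$ gives the
stated value.
\end{proof}

\section{Concluding Remarks}

Theorems~\ref{thm:main} and~\ref{thm:lower} place the change from exponential
to polynomial alphabets at $\Theta_{L,R}(n)$ bits of feedback, but they leave
the constant open.

\begin{question}
What is the least feedback rate at which alphabets of size polynomial in
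$1/\eps$ suffice for $(p_\eps,L)$-list decoding at rate $R$? Does it stay
bounded away from $0$ as $L\to\infty$?
\end{question}

For ordinary list decoding, we know that the answer lies between
$\Omega_R(\log L/L)$ and $h(R)$. The loss arises because the received word in
Section~\ref{sec:lower} follows $m_0$ for only about $n/L$ positions beyond the
first $Rn$. The same loss separates Corollary~\ref{cor:ordinary} from the bound
asked for in~\cite{AGL24}.

For average-radius decoding, only the factor $1-\frac1L$ remains. At $L=1$ this
factor makes the lower bound vanish, as it must, since AG codes need no
feedback. Our construction uses random codes, so it is natural to ask whether
AG codes can close the gap for larger $L$.

Finally, the codes of Theorem~\ref{thm:main} are not explicit, and we give no
efficient algorithms for them. Theorem~\ref{thm:capacity} does not cover
$q\le2L$, where the load bound in Lemma~\ref{lem:share} can fail.

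\begin{thebibliography}{JMZBJ25}

\bibitem[ADL06]{ADL06}
Rudolf Ahlswede, Christian Deppe, and Vladimir Lebedev.
\newblock Non-binary error correcting codes with noiseless feedback, localized
errors, or both.
\newblock In {\em IEEE International Symposium on Information Theory (ISIT)},
2006.

\bibitem[AGL24]{AGL24}
Omar Alrabiah, Venkatesan Guruswami, and Ray Li.
\newblock AG codes have no list-decoding friends: Approaching the generalized
Singleton bound requires exponential alphabets.
\newblock In {\em ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2024.

\bibitem[BDG22]{BDG22}
Joshua Brakensiek, Manik Dhar, and Sivakanth Gopi.
\newblock Improved field size bounds for higher order MDS codes.
\newblock arXiv:2212.11262, 2022.

\bibitem[Ber64]{Ber64}
Elwyn~R. Berlekamp.
\newblock {\em Block coding with noiseless feedback}.
\newblock PhD thesis, MIT, 1964.

\bibitem[FS97]{FS97}
Yoav Freund and Robert~E. Schapire.
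\newblock A decision-theoretic generalization of on-line learning and an
application to boosting.
\newblock {\em Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[GGZ23]{GGZ23}
Meghal Gupta, Venkatesan Guruswami, and Rachel~Yun Zhang.
\newblock Binary error-correcting codes with minimal noiseless feedback.
\newblock In {\em ACM Symposium on Theory of Computing (STOC)}, 2023.
arXiv:2212.05673.

\bibitem[Gra69]{Gra69}
Ronald~L. Graham.
\newblock Bounds on multiprocessing timing anomalies.
\newblock {\em SIAM Journal on Applied Mathematics}, 17(2):416--429, 1969.

\bibitem[GZ24]{GZ24}
Meghal Gupta and Rachel~Yun Zhang.
\newblock List decoding bounds for binary codes with noiseless feedback.
\newblock arXiv:2410.01951, 2024.

\bibitem[Hor63]{Hor63}
Michael Horstein.
\newblock Sequential transmission using noiseless feedback.
\newblock {\em IEEE Transactions on Information Theory}, 9(3):136--143, 1963.

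\bibitem[JMZBJ25]{JMZBJ25}
Pranav Joshi, Daniel McMorrow, Yihan Zhang, Amitalok~J. Budkuley, and Sidharth
Jaggi.
\newblock Efficient and rate-optimal list-decoding in the presence of minimal
feedback.
\newblock arXiv:2511.04088, 2025.

\bibitem[New91]{New91}
Ilan Newman.
\newblock Private vs.\ common random bits in communication complexity.
\newblock {\em Information Processing Letters}, 39(2):67--71, 1991.

\bibitem[Orl93]{Orl93}
Alon Orlitsky.
\newblock Interactive communication of balanced distributions and of correlated
files.
\newblock {\em SIAM Journal on Discrete Mathematics}, 6(4):548--564, 1993.

\bibitem[RJLP23]{RJLP23}
Eric Ruzomberka, Yongkyu Jang, David~J. Love, and H.~Vincent Poor.
\newblock Adversarial channels with $O(1)$-bit partial feedback.
\newblock arXiv:2305.14541, 2023.

\bibitem[Sha09]{Sha09}
Ofer Shayevitz.
\newblock On error correction with feedback under list decoding.
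\newblock In {\em IEEE International Symposium on Information Theory (ISIT)},
2009.

\bibitem[ST20]{ST20}
Chong Shangguan and Itzhak Tamo.
\newblock Combinatorial list-decoding of Reed--Solomon codes beyond the Johnson
radius.
\newblock In {\em ACM Symposium on Theory of Computing (STOC)}, pages 538--551,
2020.

\bibitem[TVZ82]{TVZ82}
Michael~A. Tsfasman, Serge~G. Vl\u{a}du\c{t}, and Thomas Zink.
\newblock Modular curves, Shimura curves, and Goppa codes, better than
Varshamov--Gilbert bound.
\newblock {\em Mathematische Nachrichten}, 109(1):21--28, 1982.

\bibitem[Zig76]{Zig76}
Kamil~Sh. Zigangirov.
\newblock On the number of correctable errors for transmission over a binary
symmetrical channel with feedback.
\newblock {\em Problems of Information Transmission}, 12(2), 1976.

\end{thebibliography}

\appendix

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:hash}}\label{app:hash}

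\begin{proof}
Choose $H$ uniformly at random. Since
$\sum_{a\in\F_Q^k}(\delta/Q)^{\mathrm{wt}(a)}\le(1+\delta)^k$, at most
$(1+\delta)^n(Q/\delta)^\omega$ vectors $a$ have weight at most $\omega$. Fix
one of them. At most $\binom kj(q/Q)^j$ words $e$ of weight $j$ satisfy
$\pi(e)=a$. There are at most $\binom kjq^j$ other words of weight $j$, and
each satisfies $H\pi(e)=Ha$ with probability $Q^{-s}$. Hence
\[
  \mathbb{E}[N(j,\omega)]\le(1+\delta)^n\,(Q/\delta)^\omega\,
  \binom kjq^j\,\bigl(Q^{-j}+Q^{-s}\bigr).
\]
By Markov's inequality and a union bound over the $(n+1)^2$ pairs $(j,\omega)$,
the stated bounds all hold with probability at least $1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:seeds}}\label{app:seeds}

\begin{proof}
Fix a block and a set $S$. For any position $t$ and seed $\sigma$, the map
$X^{\mathrm{in}}_{t,\sigma}$ fails to be injective on $S$ with probability at
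most $\binom{TK}{2}/|\Sin|\le(TK)^2/q\le\delta/2$, by~\eqref{eq:c3}. By
Markov's inequality, each seed separates $S$ with probability at least $1/2$.
The tables for different seeds are independent, so all $n^2$ seeds fail with
probability at most $2^{-n^2}$. There are at most
$T(q^k+1)^{TK}=2^{O_{L,R,\eps}(n)}$ choices of the block and of $S$, and the
lemma follows from a union bound.
\end{proof}

\end{document}
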